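\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\PNP}{\mathsf{P}^{\mathsf{NP}}}
\newcommand{\Pq}[1]{\mathsf{P}^{\mathsf{NP}[#1]}}
\newcommand{\Zlog}{\mathsf{ZPP}^{\mathsf{NP}[\log]}}
\newcommand{\Stwo}{\Sigma_2^{\mathsf P}}
\newcommand{\Ptwo}{\Pi_2^{\mathsf P}}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\KL}{KL}

\title{Lower Bounds for Kernelization with Limited Access to NP-Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

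\begin{document}
\maketitle

\begin{abstract}
A $\PNP$-kernel is a kernel computed with the help of a SAT-solver. Molter and Zehavi proved that if a $\Stwo$-hard problem OR-cross-composes into a parameterized problem $P$, then a polynomial $\PNP$-kernel for $P$ implies $\Ptwo\subseteq\Stwo/\poly$. Recent methods for classical kernels improve this conclusion to $\Stwo=\Ptwo$, for both OR and AND.

We obtain deeper collapses when the composition uses no oracle and the oracle access of the kernel is limited. Let $N$ be the input size and $k$ the parameter. A deterministic polynomial kernel with a constant number $q$ of queries implies $\PH=\Pq{q+2}$, and one with $O(\log k)+o(\log N)$ queries implies $\PH=\Pq{\log}$. One with $O(\log N)$ queries, or with constantly many rounds of parallel queries and $k^{O(1)}$ positive answers, implies $\PH=\Zlog$. For such problems $P$ in $\PH$, this gives kernelization lower bounds under assumptions that are also \emph{necessary}. For example, $P$ has a polynomial kernel with $O(1)$ queries if and only if $\PH=\Pq{O(1)}$. We show that no relativizing proof derives $\PH=\PNP$ from a kernel with $\log N+O(1)$ queries. Finally, we show that our lower bounds apply to unweighted \textsc{Clique-Free Vertex Deletion} parameterized by deletion size plus clique size.
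\end{abstract}

\section{Introduction}

Kernelization measures how far preprocessing can shrink an instance of a hard problem. A \emph{polynomial kernel} turns an instance with parameter $k$, in polynomial time, into an equivalent instance of size $k^{O(1)}$. The usual way to refute such a kernel is a \emph{cross-composition}, which encodes the OR or the AND of many instances of an $\NP$-hard problem in one instance with a small parameter. A problem that has both a cross-composition and a polynomial kernel yields $\coNP\subseteq\NP/\poly$~\cite{BDFH,FS,BJK,Drucker}. Fomin and Golovach~\cite{FG} recently strengthened this conclusion to $\NP=\coNP$.

\paragraph{Kernelization with a SAT-Solver.}
For problems beyond $\NP$, Molter and Zehavi~\cite{MZ} introduced \emph{$\PNP$-kernels}, whose preprocessing algorithm may query an $\NP$-oracle. Their main theorem states that if a $\Stwo$-hard problem $\PNP$-OR-cross-composes into $P$, then $P$ has no polynomial $\PNP$-kernel unless $\Ptwo\subseteq\Stwo/\poly$. They conjectured the same for AND. They also proposed studying kernels with a constant or logarithmic number of queries, since solver calls are expensive.

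\paragraph{Which Assumption Is Needed?}
A problem that can be solved with some resources has a trivial kernel with the same resources. So the best one can hope for is a lower bound that assumes only that the problem cannot be solved outright. For classical kernels of $\NP$-complete problems this assumption is $\mathsf P\ne\NP$, which is not known to suffice.

Running the known methods relative to an $\NP$-oracle gives the conclusion $\Stwo=\Ptwo$. They give no more than this even for a kernel that makes a single query. The reason is that they guess two inputs with the same kernel, and checking this guess requires confirming negative oracle answers. We overcome this obstacle for several kinds of limited oracle access, and for three of them we reach the weakest possible assumption.

\paragraph{Our Contributions.}
Our main result is the following. It is stated for compressions, which include kernels. We write $N$ for the size of the instance being compressed and $k$ for its parameter. Definitions are in Section~\ref{sec:prelim}.

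\begin{theorem}\label{thm:main}
Let $L$ be a $\Stwo$-hard problem that OR-cross-composes or AND-cross-composes into a parameterized problem $P$. Suppose that $P$ has a deterministic or zero-error polynomial $\PNP$-compression.
\begin{enumerate}
\item[(a)] Then $\PH=\Stwo=\Ptwo$. This part also holds for $\PNP$-cross-compositions.
\item[(b)] We have $\PH=\Zlog$ if the compression either
\begin{enumerate}
\item[(i)] makes $O(\log N)$ queries, or
\item[(ii)] is deterministic, uses $O(1)$ rounds of polynomially many parallel queries, and receives at most $k^{O(1)}$ positive answers.
\end{enumerate}
\item[(c)] If the compression is deterministic and makes at most $q(N,k)=O(\log k)+o(\log N)$ queries, then every language in $\PH$ is decidable in deterministic polynomial time with $q(n^{O(1)},n^{O(1)})+2$ queries on inputs of length $n$. In particular, $\PH=\Pq{\log}$, and $\PH=\Pq{q+2}$ if $q$ is constant.
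\end{enumerate}
\end{theorem}

Each conclusion implies the previous one, since
\[
\Pq{O(1)}\subseteq\Pq{\log}\subseteq\Zlog\subseteq\Stwo\cap\Ptwo .
\]
Part~(a) implies the theorem of Molter and Zehavi and their conjecture on AND-compositions. Its proof carries ideas of~\cite{FG,Hfree} over to the oracle setting, and we claim no new technique for it. Parts~(b) and~(c) are our main contribution. Their restrictions cover natural preprocessing rules. The kernel of~\cite{MZ} for $\exists\forall$-\textsc{Satisfiability} makes one query, and the one for \textsc{Clique-Free Vertex Deletion} can be run as in~(b)(ii).

\begin{corollary}\label{cor:iff}
Let $P$ be a parameterized problem whose unparameterized version is in $\PH$ and into which a $\Stwo$-hard problem OR- or AND-cross-composes. Then $P$ has
\begin{enumerate}
\item a deterministic polynomial kernel with $O(1)$ queries if and only if $\PH=\Pq{O(1)}$;
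\item a deterministic polynomial kernel with $o(\log N)$ queries if and only if $\PH=\Pq{o(\log n)}$;
\item a zero-error polynomial kernel with $O(\log N)$ queries if and only if $\PH=\Zlog$.
\end{enumerate}
\end{corollary}
\begin{proof}
The forward implications follow from Theorem~\ref{thm:main}. Conversely, under the stated collapse we can solve $P$ with the given resources and output a fixed yes- or no-instance.
\end{proof}

We complement Theorem~\ref{thm:main} in two ways.
\begin{itemize}
\item \textbf{A barrier.} Relative to some oracle, a problem as in Theorem~\ref{thm:main} has a deterministic polynomial kernel with $\log N+O(1)$ parallel queries, and yet $\PH\neq\PNP$. Thus no relativizing proof can replace $o(\log N)$ by $O(\log N)$ in~(c), or conclude $\PH=\PNP$ in~(a) or~(b). (See Section~\ref{sec:barrier}.)
\item \textbf{Applications.} Our results apply to $\exists\forall$-\textsc{Satisfiability} parameterized by the number of variables. They also apply to unweighted \textsc{Clique-Free Vertex Deletion} parameterized by deletion size plus clique size, whose $\PNP$-kernelization was left open in~\cite{MZ}. (See Section~\ref{sec:apps}.)
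\end{itemize}

\paragraph{Related Techniques.}
Harnik and Naor~\cite{HN} connected compression with finding collisions. Using collisions to discard candidate witnesses is the key idea of Fomin and Golovach~\cite{FG}. We recover a witness from short lists of values of a polynomial, as Sivakumar~\cite{Siv} did for membership comparable sets. Ranking oracle computations by their positive answers is standard in the study of bounded queries~\cite{Krentel,Hem,BH}. Lemma~\ref{lem:balanced} is in the spirit of the information-theoretic arguments of Drucker~\cite{Drucker} and Dell~\cite{Dell}, and uses the proof of Shearer's inequality~\cite{CGFS}.

There are two new steps. For~(b), we find $\NP$-sets in which true collisions are frequent enough to be sampled. For~(c), we use many inputs that collide under \emph{all} sequences of oracle answers. We show that it then suffices to know the correct answers for slightly more than half of these inputs, and that $q+1$ queries can enforce this.

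\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. Unless a distribution is specified, expectations are over independent uniform choices.

\paragraph{Oracle Classes.}
Hardness refers to polynomial-time many-one reductions. A \emph{query} is a query to \textsc{Satisfiability}. The class $\Pq{q}$ consists of the languages decidable in polynomial time with $q$ adaptive queries, and $\Pq{\log}$ allows $O(\log n)$ queries. Query bounds are nondecreasing, integer-valued, and computable in time polynomial in the values of their arguments.

A \emph{zero-error} algorithm is a randomized polynomial-time algorithm that outputs $\bot$ with probability at most $1/2$ and is otherwise correct. The class $\Zlog$ consists of the languages with a zero-error algorithm making $O(\log n)$ queries. A \emph{round} consists of polynomially many queries asked in parallel.

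\begin{lemma}[Buss and Hay~\cite{BH}]\label{lem:rounds}
Every language decidable in polynomial time with a constant number of rounds is in $\Pq{\log}$.
\end{lemma}

By treating the coins as part of the input, we see that a zero-error algorithm with a constant number of rounds places a language in $\Zlog$.

\paragraph{Kernels and Compressions.}
A parameterized problem is a set $P\subseteq\{0,1\}^*\times\mathbb N$. An instance $(x,k)$ has size $N=|x|+k$. A \emph{polynomial $\PNP$-compression} of $P$ into an arbitrary language $Q$ is a polynomial-time oracle algorithm that maps $(x,k)$ to a string $y$, of length polynomial in $k$, such that $y\in Q$ if and only if $(x,k)\in P$. It is a \emph{kernel} if it outputs an equivalent instance of $P$ of size polynomial in $k$. By clocking, we assume that the bounds on time, output length, and number of queries or rounds hold even under incorrect oracle answers.

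\paragraph{Cross-Compositions.}
Let $R$ be a polynomial-time decidable equivalence relation that splits the strings of length at most $\ell$ into polynomially many classes. An \emph{OR-cross-composition} of $L$ into $P$~\cite{BJK} is a deterministic polynomial-time algorithm that maps $R$-equivalent strings $x_1,\dots,x_t$ to an instance $(y,k)$. Here $k$ is polynomially bounded in $\max_i|x_i|+\log t$, and $(y,k)\in P$ if and only if some $x_i$ is in $L$. For an \emph{AND-cross-composition}, replace ``some'' by ``every''. In a \emph{$\PNP$-cross-composition}~\cite{MZ}, both the composition and the test for $R$ may use the oracle.

\paragraph{Decoding and Sampling.}
We need two further tools.

\begin{lemma}[Sudan~\cite{Sudan}; Guruswami and Sudan~\cite{GS}]\label{lem:decode}
Let $\F$ be a finite field and $m,M\ge1$. Given a set of at most $M$ pairs in $\F\times\F$, one can list, in deterministic time polynomial in $|\F|$ and $m$, all polynomials of degree less than $m$ whose graph contains at least $2\sqrt{mM}$ of the pairs.
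\end{lemma}

\begin{lemma}[after Valiant and Vazirani~\cite{VV}]\label{lem:sample}
Let $S\subseteq\{0,1\}^g$ be given by a nondeterministic circuit. A randomized polynomial-time algorithm with one round outputs a string in $\{0,1\}^g$ such that each element of $S$ is output with probability at least $1/(8(g+1)|S|)$.
\end{lemma}
\begin{proof}
Choose a random $j\in[g+1]$ and a random affine map $h\colon\F_2^g\to\F_2^j$. The $i$th output bit says whether some $z\in S$ has $h(z)=0$ and $z_i=1$. Suppose $2|S|\le2^j<4|S|$. By pairwise independence, a given $z\in S$ is then the only zero of $h$ in $S$ with probability at least $2^{-j}(1-|S|2^{-j})\ge1/(8|S|)$. In that case the output is $z$.
\end{proof}

\section{Lower Bounds for Unrestricted Oracle Kernels}\label{sec:a}

In this section we prove Theorem~\ref{thm:main}(a). The following setup is used through Section~\ref{sec:c}.

Let $Q$ be the target language of the compression. In the AND case, replace $L$, $P$ and $Q$ by their complements. Thus we always have an OR-composition, and $L$ is $\Stwo$-hard or $\Ptwo$-hard. Let $F$ be the algorithm that composes a list of $R$-equivalent strings and compresses the result. On the empty list, $F$ outputs a new symbol, which we regard as lying outside $Q$. An output other than $\bot$ is in $Q$ if and only if the list contains a yes-instance of $L$. The definitions give the following.

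\begin{observation}\label{obs:F}
There is a polynomial $s=s(\ell)\ge1$ such that the strings of length at most $\ell$ form at most $s$ classes of $R$, and the following holds for lists of at most $2^\ell$ equivalent strings of length at most $\ell$.
\begin{enumerate}
\item The composed instance has parameter at most $s$. Over all such lists, all coins, and all oracle answers, $F$ has at most $2^s$ different outputs.
\item Suppose that the entry at position $i$ is the only yes-instance of a list. If $F$, with correct answers, produces the same output $y\ne\bot$ on the sublists with position sets $T$ and $T'$, then $i\notin T\triangle T'$.
\end{enumerate}
\end{observation}

The next lemma is the pruning argument of Fomin and Golovach~\cite{FG}.

\begin{lemma}\label{lem:prune}
Fix a language $Y\in\Stwo$. There is a nondeterministic polynomial-time oracle algorithm that, given $(x,1^g)$, outputs a list of strings on at least one path. If $S=\{z\in\{0,1\}^g:(x,z)\in Y\}$ has exactly one element, then every output list contains it.
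\end{lemma}
\begin{proof}
To a prefix $u$ we associate an instance of $L$. It expresses ``some element of $S$ starts with $u$'' if $L$ is $\Stwo$-hard, and ``every element of $S$ starts with $u$'' otherwise. If $|S|=1$, then exactly one prefix of each length gives a yes-instance. Let $\ell\ge g$ be a polynomial bound on the lengths of these instances, and let $s=s(\ell)$.

Start with the empty prefix and repeat the following $g$ times. Replace each prefix by its two extensions. While there are more than $s^2$ prefixes, take $s+1$ of them with equivalent instances. By the pigeonhole principle, $F$ has the same output $y\neq\bot$ on two distinct subsets $T,T'$ of these, for suitable coins. Guess $T$, $T'$ and the coins, check this using the oracle, and delete the prefixes in $T\triangle T'$. If $|S|=1$, then by Observation~\ref{obs:F} the prefix of its element is never deleted.
\end{proof}

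To remove the uniqueness requirement we pass to affine spaces, an idea that appears in~\cite{Hfree}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $A\in\Stwo$. Each input $x$ has a set $W\subseteq\F_2^m$ of witnesses, where $m$ is polynomial in $|x|$, being a witness is a $\coNP$ property, and $x\in A$ if and only if $W\ne\emptyset$. We give a nondeterministic polynomial-time oracle algorithm that accepts exactly when $W=\emptyset$.

The algorithm keeps a linear subspace $U$, initially $\F_2^m$, and repeats the following step. For $0\le e\le m$, let $S_e$ be the set of affine hulls of $e+1$ affinely independent points of $W\cap U$. We encode a hull canonically, at a fixed length, by its defining equations in reduced row echelon form. Membership in $S_e$ is a $\Stwo$ property. Apply Lemma~\ref{lem:prune} to each $S_e$, and let $\mathcal H$ be the set of nonempty affine subspaces of $U$ that occur in the lists. Call $H\in\mathcal H$ \emph{large} if $|H|>2|\mathcal H|$.

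Test all points of all members of $\mathcal H$ that are not large, and reject if one is a witness. If no member is large, accept. Otherwise guess a linear functional $f$, check that it is nonconstant on every large member, and replace $U$ by $U\cap\ker f$. Such an $f$ exists by the union bound, since a random functional is constant on $H$ with probability $1/|H|$. The dimension of $U$ drops, so there are at most $m+1$ steps.

If $W=\emptyset$, correct guesses lead to acceptance. Suppose that $W\cap U\ne\emptyset$ at the start of a step. Let $H$ be its affine hull and $e=\dim H$. Then $S_e=\{H\}$, so $H\in\mathcal H$. If $H$ is not large, the algorithm rejects. Otherwise $f$ is nonconstant on $H$, and hence on $W\cap U$, so the new subspace still contains a witness. Thus no path accepts when $W\neq\emptyset$. This proves $\Ptwo\subseteq\Stwo$.
\end{proof}

\section{Encoding Witnesses and Ranking Runs}\label{sec:setup}

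We now prepare the proofs of parts~(b) and~(c), so the composition and the test for $R$ use no oracle. By part~(a), $\PH=\Stwo=\Ptwo$. In particular, every language in $\PH$ reduces to $L$.

\paragraph{The Instances.}
Fix $A\in\PH$ and an input $x$ of length $n$. As above, $x\in A$ if and only if there is a witness $w\in\{0,1\}^m$, where $m\ge n$ is polynomial in $n$ and being a witness is a $\coNP$ property. We assume throughout that $n$ is sufficiently large; the other inputs are decided by table lookup.

Let $c$ be a constant to be chosen later, and let $d$ be the power of two with $m^c\le d<2m^c$. Let $\F$ be the field with $d^2$ elements, constructed by exhaustive search for an irreducible polynomial. We also view $\F$ as the affine plane over its subfield of order $d$. This plane has $d^2+d$ lines of $d$ points each, and two distinct lines share at most one point.

If $x\in A$, let $w$ be the lexicographically first witness and let $p(Z)=\sum_{i=1}^m w_iZ^{i-1}\in\F[Z]$. For each $\alpha\in\F$ and each $U\subseteq\F$ that is a point or a line, we construct an instance $x_{\alpha,U}$ with
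\begin{equation}\label{eq:inst}
x_{\alpha,U}\in L\quad\Longleftrightarrow\quad x\in A\ \text{ and }\ p(\alpha)\in U .
\end{equation}
This is possible because the right-hand side is a $\PH$ property of $x$, the irreducible polynomial, $\alpha$, and one or two points spanning $U$. Neither this property nor its reduction to $L$ depends on $c$.

Call a quantity \emph{small} if, for all sufficiently large $n$, it is bounded by a polynomial in $m$ that does not depend on $c$. The threshold on $n$ may depend on $c$. By choosing $c$ we can make $d$ exceed any given small quantity. Since $\log d\le m$, the instances in~\eqref{eq:inst} have length at most some small $\ell\ge3m$. We have $d^2+d\le2^\ell$, so Observation~\ref{obs:F} applies to all lists used below, and $s=s(\ell)$ is small. The composed instances have parameter at most $s$ and size at most some $N_0=n^{O(1)}$. The exponent in $N_0$ may depend on $c$.

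\paragraph{Levels.}
After padding with queries about a fixed unsatisfiable formula, we may assume that on all these lists $F$ uses exactly $r$ rounds and receives at most $b$ positive answers per round. In parts~(b)(i) and~(c), each round is one query, $b=1$ and $r=O(\log n)$. In part~(b)(ii), $r$ is constant and $b$ is small. Put $K=(b+1)^r$, which is polynomial in $n$ in all cases.

Fix the input list and the coins of $F$. A \emph{run} is an execution with arbitrary oracle answers, at most $b$ of them positive in each round. The \emph{true run} is the one with correct answers. A run is \emph{certified} if all its positive answers are correct, which is an $\NP$ property. The \emph{level} of a run is the number in $\{0,\dots,K-1\}$ whose digits in base $b+1$ are the numbers of positive answers in the rounds, with the first round most significant.

\begin{observation}\label{obs:level}
The true run is certified, and every other certified run has a smaller level.
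\end{observation}
\begin{proof}
In the first round where another certified run differs from the true run, both ask the same queries, and the other run answers a proper subset of the satisfiable ones positively.
\end{proof}

We write $\lev(\cdot)$ for the level of the true run and $F(\cdot)$ for its output.

\section{Lower Bounds for Logarithmic and Parallel Queries}\label{sec:b}

In this section we prove Theorem~\ref{thm:main}(b). The plan is to sample collisions of $F$ until few candidates for each value $p(\alpha)$ remain.

Fix $\alpha\in\F$. The relation $R$ on the instances $x_{\alpha,\{u\}}$ splits the points $u\in\F$ into at most $s$ classes. Fix one class $C$. Let $\Omega$ be the Boolean cube of all pairs $\omega=(T,\rho)$, where $T\subseteq C$ and $\rho$ is a string of coins of a fixed polynomial length. In case~(ii), $\rho$ is empty. We regard $\omega$ as an input of $F$, consisting of the list $(x_{\alpha,\{u\}})_{u\in T}$ and the coins $\rho$. For a level $v$ and an output $y$, define
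\begin{align*}
E_{v,y}&=\{\omega:\text{some certified run on $\omega$ has level $v$ and output $y$}\}, & E_v&=\textstyle\bigcup_y E_{v,y},\\
D_{v,y}&=\{\omega:\lev(\omega)=v\text{ and }F(\omega)=y\}, & D_v&=\textstyle\bigcup_{y\ne\bot}D_{v,y}.
\end{align*}
Then $D_{v,y}\subseteq E_{v,y}$. We would like to sample from $D_{v,y}$, but Lemma~\ref{lem:sample} applies only to the $\NP$-sets $E_{v,y}$ and $E_v$. The next lemma finds a level at which this is good enough.

\begin{lemma}\label{lem:goodlevel}
There is a small $\sigma$ such that, for each $\alpha$ and $C$, some level $v$ satisfies
\[
|D_v|\ge2^{-\sigma}|\Omega|\qquad\text{and}\qquad\sum_y|E_{v,y}|\le2K|D_v| .
\]
\end{lemma}
\begin{proof}
In case~(i), a run on $\omega$ is determined by its level. So for fixed $v$ the sets $E_{v,y}$ are disjoint, and the sum is at most $|\Omega|$. At least half of $\Omega$ has output different from $\bot$, so some $v$ has $|D_v|\ge|\Omega|/(2K)$. The number $\sigma=\log(2K)=O(\log n)$ is small.

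In case~(ii), $K$ is small and the sets $D_v$ partition $\Omega$. Choose $v$ to maximize $2^{(s+1)v}|D_v|$. Comparing with the largest part gives $|D_v|\ge2^{-(s+1)K}|\Omega|/K$, so we may take $\sigma=(s+2)K$. Maximality also gives
\[
\sum_{v'>v}|D_{v'}|\le|D_v|\sum_{j\ge1}2^{-(s+1)j}\le2^{-s}|D_v| .
\]
By Observation~\ref{obs:level}, $\omega$ lies in none of the sets $E_{v,y}$ if $\lev(\omega)<v$, and in exactly one if $\lev(\omega)=v$. If $\lev(\omega)>v$, it lies in at most $2^s$ of them. Hence $\sum_y|E_{v,y}|\le2|D_v|$.
\end{proof}

\begin{lemma}\label{lem:shortlist}
Given $x$, $\alpha$ and $C$, a randomized polynomial-time algorithm with $O(1)$ rounds computes a set $C'\subseteq C$ with the following properties. If $x\in A$ and $p(\alpha)\in C$, then always $p(\alpha)\in C'$. With probability at least $1-2^{-n}$, we have $|C'|\le6(\sigma+s+2)$.
\end{lemma}
\begin{proof}
The true output of $F$ can be computed in $O(1)$ rounds. In case~(i), we ask all of the polynomially many queries in its decision tree at once.

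Let $J$ be a sufficiently large polynomial in $n$. For all levels $v$ in parallel, draw $J$ independent samples by applying Lemma~\ref{lem:sample} to $E_v$, and compute their true outputs. For each output $y\ne\bot$ so obtained, draw $J$ fresh samples by applying Lemma~\ref{lem:sample} to $E_{v,y}$, and compute their true outputs. Whenever two samples $(T,\rho)$ and $(T',\rho')$ have the same true output, different from $\bot$, delete $T\triangle T'$ from $C$. Let $C'$ be what remains. This takes $O(1)$ rounds, and the first property follows from Observation~\ref{obs:F}.

For the second property, take $v$ from Lemma~\ref{lem:goodlevel}. Call $y\neq\bot$ \emph{good} if
\[
|D_{v,y}|\ge2^{-s-2}|D_v|\qquad\text{and}\qquad|D_{v,y}|\ge|E_{v,y}|/(8K).
\]
For each of the two conditions, the sets $D_{v,y}$ violating it cover at most a quarter of $D_v$. Hence the sets $D_{v,y}$ with good $y$ cover at least half of $D_v$, and thus at least a $1/(4K)$ fraction of $E_v$. Each sample for $E_v$ therefore has a good true output with inverse-polynomial probability.

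Fix a good $y$. Call $u\in C$ \emph{skewed} if the fraction of pairs $(T,\rho)\in D_{v,y}$ with $u\in T$ lies outside $[1/4,3/4]$. A uniform element of $D_{v,y}$ has entropy at least $\log|\Omega|-(\sigma+s+2)$. Each of its bits has entropy at most $1$, and the bit of a skewed point has entropy less than $5/6$. By subadditivity of entropy, at most $6(\sigma+s+2)$ points are skewed.

If $u$ is not skewed, then the elements of $D_{v,y}$ with $u\in T$ form at least a $1/(32K)$ fraction of $E_{v,y}$, and so do those with $u\notin T$. A sample for $E_{v,y}$ hits each of these two sets with inverse-polynomial probability, and $u$ is deleted once both are hit. For large enough $J$, a union bound shows that with probability at least $1-2^{-n}$ we find a good $y$ and delete every point that is not skewed for it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $c$ so that $d^2\ge24ms(\sigma+s+2)$, and put $M=d^4/(4m)$. Apply Lemma~\ref{lem:shortlist} to all $\alpha$ and $C$ in parallel, and collect all pairs $(\alpha,u)$ with $u\in C'$. With probability at least $1-d^2s2^{-n}\ge1/2$, there are at most $6d^2s(\sigma+s+2)\le M$ pairs. If there are more than $M$, output $\bot$.

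Otherwise use Lemma~\ref{lem:decode} to list the polynomials of degree less than $m$ whose graph contains $d^2=2\sqrt{mM}$ of the pairs. In one more round, test whether the coefficient vector of one of them is a witness, and answer accordingly. If $x\in A$, the whole graph of $p$ was collected, so we answer yes. If $x\notin A$, there is no witness and we answer no. This is a zero-error algorithm with $O(1)$ rounds, so $A\in\Zlog$ by Lemma~\ref{lem:rounds}.
\end{proof}

\section{From Compressing to Solving with Two More Queries}\label{sec:c}

In this section we prove Theorem~\ref{thm:main}(c). We can no longer afford to evaluate $F$ on many inputs. Instead, we let the oracle guess the true runs, and we tolerate almost half of the guesses being wrong. If we worked with points as in Section~\ref{sec:b}, all errors could fall into the one class that contains $p(\alpha)$. We therefore work with lines, since the lines of a single large class cover the plane almost evenly.

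For a set $T$ of lines and a point $u$, let $\chi_T(u)=1$ if some line of $T$ contains $u$, and $\chi_T(u)=-1$ otherwise. For sets of lines $T_1,\dots,T_d$, define
\[
\bias(T_1,\dots,T_d)=\E_{u,u'\in\F}\Bigl|\E_{i\in[d]}\,\chi_{T_i}(u)\chi_{T_i}(u')\Bigr| .
\]
We first show that a function with few values is constant on some sequence of low bias.

\begin{lemma}\label{lem:balanced}
Let $\mathcal L$ be a set of at least $d^2/s$ lines, and let $G$ be a function on the subsets of $\mathcal L$ with at most $2^\tau$ values. Then there are $T_1,\dots,T_d\subseteq\mathcal L$ with $G(T_1)=\dots=G(T_d)$ and $\bias(T_1,\dots,T_d)\le19\sqrt{(s+\tau)/d}$.
\end{lemma}
\begin{proof}
Let $\deg(u)$ be the number of lines of $\mathcal L$ through $u$. For a random point $u$, its mean is $\Delta=|\mathcal L|/d\ge d/s$. The indicators of two distinct lines have covariance at most zero, so the variance of $\deg(u)$ is at most $\Delta$. Hence $a_u=\deg(u)/\Delta$ satisfies $\E_u|a_u-1|\le\sqrt{s/d}$. Let $e_{u,u'}$ be the number of lines of $\mathcal L$ containing both $u$ and $u'$, divided by $\Delta$. Then $\E_{u,u'}\,e_{u,u'}=1/d$.

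Let $\mu$ be the distribution on sets $T\subseteq\mathcal L$ that omits each line independently with probability $2^{-1/\Delta}$. Then
\[
\E_{T\sim\mu}\,\chi_T(u)\chi_T(u')=1-2\cdot2^{-a_u}-2\cdot2^{-a_{u'}}+4\cdot2^{-(a_u+a_{u'}-e_{u,u'})}.
\]
The right-hand side vanishes for $a_u=a_{u'}=1$ and $e_{u,u'}=0$, and $z\mapsto2^{-z}$ is $1$-Lipschitz for $z\ge0$. So its absolute value is at most $6|a_u-1|+6|a_{u'}-1|+4e_{u,u'}$. This gives
\begin{equation}\label{eq:prior}
\E_{u,u'}\bigl|\E_{T\sim\mu}\,\chi_T(u)\chi_T(u')\bigr|\le12\sqrt{s/d}+4/d .
\end{equation}

Some value of $G$ has probability at least $2^{-\tau}$ under $\mu$. Let $\nu$ be $\mu$ conditioned on this value. Its relative entropy, in nats, satisfies $\KL(\nu\|\mu)\le\tau$. View $T$ as a bit string indexed by $\mathcal L$ in some order. Let $\kappa_j\ge0$ be the expected relative entropy of bit $j$ under $\nu$, given all earlier bits, with respect to its distribution under $\mu$. By the chain rule, $\sum_j\kappa_j\le\tau$. For $I\subseteq\mathcal L$, the marginals on $I$ satisfy
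\[
\KL(\nu_I\|\mu_I)\le\sum_{j\in I}\kappa_j .
\]
Indeed, $\mu$ is a product distribution, and by convexity, conditioning on only some of the earlier bits does not increase a term of the chain rule.

Let $I$ be the set of lines of $\mathcal L$ through $u$ or $u'$. For random $u,u'$, each line is in $I$ with probability at most $2/d$, so $\E_{u,u'}\KL(\nu_I\|\mu_I)\le2\tau/d$. The sign $\chi_T(u)\chi_T(u')$ depends only on $T\cap I$. By Pinsker's inequality, its expectations under $\nu$ and $\mu$ differ by at most $\sqrt{2\KL(\nu_I\|\mu_I)}$. By concavity, replacing $\mu$ with $\nu$ increases the left-hand side of~\eqref{eq:prior} by at most $2\sqrt{\tau/d}$.

Finally, draw $T_1,\dots,T_d$ independently from $\nu$. An average of $d$ independent signs deviates from its mean by at most $1/\sqrt d$ in expectation. The expected bias is therefore at most
\[
12\sqrt{s/d}+4/d+2\sqrt{\tau/d}+1/\sqrt d\le19\sqrt{(s+\tau)/d}.\qedhere
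\]
\end{proof}

Low bias implies that few points correlate with any given function of the index $i$.

\begin{lemma}\label{lem:corr}
If $\bias(T_1,\dots,T_d)\le\eta$ and $\psi\colon[d]\to[0,1]$, then $\E_u\bigl|\E_i\,\psi(i)\chi_{T_i}(u)\bigr|\le\sqrt\eta$.
\end{lemma}
\begin{proof}
For suitable signs $\epsilon_u$, the left-hand side equals $\E_i\bigl[\psi(i)\,\E_u\,\epsilon_u\chi_{T_i}(u)\bigr]$. By Cauchy--Schwarz, its square is at most
\[
\E_i\bigl(\E_u\,\epsilon_u\chi_{T_i}(u)\bigr)^2=\E_{u,u'}\,\epsilon_u\epsilon_{u'}\,\E_i\,\chi_{T_i}(u)\chi_{T_i}(u')\le\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Here $F$ makes $r=q(N_0,s)=O(\log s)+o(\log n)$ queries, and a level is simply a string of $r$ answers. The number $K=2^r\le s^{O(1)}m$ is small. Put $\eta=(32mK^4)^{-2}$. Since $1/\eta$ is small, we can choose $c$ so that $19\sqrt{(s+sK)/d}\le\eta$.

For each $\alpha\in\F$, split the lines $U$ according to the class of $x_{\alpha,U}$, and let $\mathcal L_\alpha$ be a largest part. Then $|\mathcal L_\alpha|\ge d^2/s$. For $T\subseteq\mathcal L_\alpha$, consider $F$ on the list $(x_{\alpha,U})_{U\in T}$. Let $\lev_\alpha(T)$ be the level of its true run, and let $G_\alpha(T)$ be the tuple of the outputs of all its $K$ runs, indexed by level. The function $G_\alpha$ is computable in polynomial time without the oracle and has at most $2^{sK}$ values.

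\medskip\noindent\emph{Certificates.}
A \emph{certificate} specifies, for every $\alpha\in\F$,
\begin{itemize}
\item sets $T_{\alpha,1},\dots,T_{\alpha,d}\subseteq\mathcal L_\alpha$ with a common value of $G_\alpha$ and with bias at most $\eta$, and
\item for each $i\in[d]$, a level $v_{\alpha,i}$, together with satisfying assignments showing that the run of level $v_{\alpha,i}$ on $T_{\alpha,i}$ is certified.
\end{itemize}
Certificates have polynomial size and can be checked in polynomial time. They exist by Lemma~\ref{lem:balanced} with $\tau=sK$. The \emph{score} of a certificate is $\E_{\alpha,i}\,v_{\alpha,i}\in[0,K-1]$.

\medskip\noindent\emph{The candidates of a certificate.}
Given a certificate, define
\[
\gamma(\alpha,u)=\sum_{v=0}^{K-1}\Bigl|\E_i\,\mathbf 1[v_{\alpha,i}=v]\,\chi_{T_{\alpha,i}}(u)\Bigr|\in[0,1].
\]
Call $(\alpha,u)$ \emph{marked} if $\gamma(\alpha,u)\ge1/(2K)$. Lemma~\ref{lem:corr} gives $\E_u\gamma(\alpha,u)\le K\sqrt\eta$ for every $\alpha$. By Markov's inequality, the number of marked pairs is at most
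\[
M=2K^2\sqrt\eta\,d^4=\frac{d^4}{16mK^2}.
\]
Note that $2\sqrt{mM}=d^2/(2K)$. A \emph{candidate} is a string in $\{0,1\}^m$ that is the coefficient vector of a polynomial whose graph contains at least $d^2/(2K)$ marked pairs. By Lemma~\ref{lem:decode}, all candidates can be computed from the certificate in polynomial time.

\medskip\noindent\emph{The algorithm.}
Let $\theta_j=j(K-1)/(2K)$. Binary search with $\log(2K)=r+1$ queries finds the largest $j\in\{0,\dots,2K-1\}$ for which some certificate has score at least $\theta_j$. We then ask one last query:
\begin{quote}
Is there a certificate of score at least $\theta_j$ none of whose candidates is a witness for $x$?
\end{quote}
This is an $\NP$ question, because there are polynomially many candidates and not being a witness is an $\NP$ property. We accept $x$ if and only if the answer is no. In total we make $q(N_0,s)+2$ queries.

\medskip\noindent\emph{Correctness.}
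If $x\notin A$, there is no witness, so the last answer is yes. Now let $x\in A$, and consider any certificate of score at least $\theta_j$. We show that the coefficient vector of $p$ is one of its candidates.

By the choice of $j$, and since $\theta_{2K}=K-1$, no certificate has score above $\theta_{j+1}$. Call $(\alpha,i)$ \emph{wrong} if $v_{\alpha,i}\ne\lev_\alpha(T_{\alpha,i})$. Replacing every $v_{\alpha,i}$ by the true level gives another certificate. By Observation~\ref{obs:level}, each wrong level increases by at least one. So the fraction of wrong pairs is at most
\[
\theta_{j+1}-\theta_j=\frac12-\frac1{2K}.
\]
Let $\phi_\alpha(v)=1$ if entry $v$ of the common value of $G_\alpha$ is in $Q$, and $\phi_\alpha(v)=-1$ otherwise. If $(\alpha,i)$ is not wrong, then entry $v_{\alpha,i}$ is the true output on $T_{\alpha,i}$. In that case~\eqref{eq:inst} gives $\phi_\alpha(v_{\alpha,i})=\chi_{T_{\alpha,i}}(p(\alpha))$. Grouping the indices $i$ by $v_{\alpha,i}$, we obtain
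\[
\E_\alpha\,\gamma(\alpha,p(\alpha))\ \ge\ \E_{\alpha,i}\,\phi_\alpha(v_{\alpha,i})\,\chi_{T_{\alpha,i}}(p(\alpha))\ \ge\ 1-2\Bigl(\frac12-\frac1{2K}\Bigr)=\frac1K .
\]
Since $\gamma\le1$, the pair $(\alpha,p(\alpha))$ is marked for at least a $1/(2K)$ fraction of the $d^2$ values $\alpha$. Hence the first witness is a candidate, and the last answer is no.
\end{proof}

\section{A Barrier for Stronger Collapses}\label{sec:barrier}

The proof of Theorem~\ref{thm:main} relativizes. We now show that for such proofs, deterministic conclusions end at logarithmically many queries.

\begin{theorem}\label{thm:barrier}
There is an oracle $B$ relative to which $\PNP\ne\Stwo$ and the following holds. A $\Stwo$-complete problem OR-cross-composes into a decidable parameterized problem that has a deterministic $\PNP$-kernel of size $O(k)$. The kernel uses one round of at most $\min\{\log N+O(1),O(k)\}$ queries.
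\end{theorem}

We use an argument of Feldman, Friedman and Pippenger~\cite{FFP}, which we reproduce in the form that we need.

\begin{lemma}\label{lem:match}
Consider a finite bipartite graph in which every set $S$ of at most $2a$ left vertices has at least $2|S|$ neighbors. There is a nonempty family of matchings, closed under deleting edges, in which every matching of size less than $a$ can be extended by one edge to cover any given unmatched left vertex.
\end{lemma}
\begin{proof}
For a matching $\mu$ and a set $S$ of left vertices, let $\beta(S)$ be the number of unmatched neighbors of $S$ minus the number of unmatched vertices in $S$. This function is submodular. Take the family of matchings with $\beta(S)\ge0$ whenever $|S|\le2a$. It contains the empty matching, and deleting an edge never decreases $\beta$.

Let $\mu$ be in the family with $|\mu|<a$, and let $x$ be an unmatched left vertex. Call $S$ \emph{tight} if $|S|\le2a$ and $\beta(S)=0$. Expansion gives $\beta(S)\ge|S|-|\mu|$, so tight sets have size less than $a$. By submodularity, the union of two tight sets is tight. Thus the union $U$ of all tight sets avoiding $x$ is tight. Since $\beta(U\cup\{x\})\ge0$, the vertex $x$ has an unmatched neighbor $y$ that is not a neighbor of $U$. Adding the edge $xy$ decreases $\beta(S)$, by one, only if $S$ avoids $x$ and has $y$ as a neighbor. No such set is tight.
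\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $L^B$ be the standard padded $\Stwo$-complete language relative to $B$. Membership of a string of length $n$ depends only on oracle strings of length at most $n$, and the empty string is a no-instance. A \emph{batch} of index $n\ge1$ is a nonempty set $X\subseteq\{0,1\}^n$, written as a sorted string of length $M=n|X|\le n2^n$. It is a \emph{yes-batch} if it meets $L^B$.

For all $n$ and $M$, fix a bipartite graph $\Gamma_{n,M}$ with left side $\{0,1\}^M$ and right side $\{0,1\}^{n+2}$ that satisfies the hypothesis of Lemma~\ref{lem:match} with $a=2^{n-1}$. Each left vertex has a list of $D=M+2n+6$ neighbors, possibly with repetitions. Such a graph exists, since random lists fail with probability at most
\[
\sum_{z=1}^{2^n}2^{Mz}\,2^{2(n+2)z}\,2^{-Dz}<\sum_{z\ge1}4^{-z}<1 .
\]

\medskip\noindent\emph{Legal oracles.}
A fixed part of the oracle stores all neighbor lists. There are two other kinds of oracle strings. Each such string has an \emph{index} and is longer than its index.
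\begin{itemize}
\item \emph{Test strings} $\langle m,i,j\rangle$, with $i,j\in\{0,1\}^m$, have index $m$. They define the language $H^B=\{1^m:\exists i\,\forall j\ \langle m,i,j\rangle\in B\}$, which is in $\Stwo$ relative to $B$.
\item Each batch of index $n$ has an \emph{answer bit} and a \emph{pointer} of $\lceil\log(D+1)\rceil$ bits. Each of these bits has its own $2^n$ \emph{code strings} of index $n$, and equals one if and only if one of them is in $B$.
\end{itemize}
A pointer value $i\in[D]$ selects the edge from the batch to its $i$th neighbor in $\Gamma_{n,M}$. An oracle is \emph{legal} if all pointers are at most $D$, the selected edges in each graph form a matching in the family of Lemma~\ref{lem:match}, and every batch with pointer zero has answer bit one exactly if it is a yes-batch. Code strings of index $n$ do not affect $L^B$ up to length $n$. So once all other strings are set, the answer bits of the batches with pointer zero can be set correctly by induction on $n$. In particular, legal oracles exist.

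\medskip\noindent\emph{The kernel.}
For legal $B$, define a problem with two kinds of instances, both with parameter $n$. A batch of index $n$ is a yes-instance if it is a yes-batch. A triple $(n,M,z)$ with $M\le n2^n$ is a yes-instance if $z$ is matched to a yes-batch in $\Gamma_{n,M}$. This problem is decidable relative to $B$. Sorting strings of equal length and removing duplicates is an OR-cross-composition of $L^B$ into it.

Triples already have size $O(n)$. On a batch, the kernel reads the answer bit and the pointer with $\log M+O(1)=O(n)$ parallel queries. If the pointer is zero, it outputs a fixed instance according to the answer bit. Otherwise it outputs $(n,M,z)$ for the selected neighbor $z$.

\medskip\noindent\emph{Diagonalization.}
We treat in turn each clocked polynomial-time machine that queries the relativized $\NP$-complete set. Direct queries to $B$ count as such queries. At each stage we have a legal oracle with finitely many frozen strings. Choose $m$ larger than the indices of these strings, and so large that on input $1^m$, one nondeterministic path for each query reads fewer than $2^{m-1}$ oracle strings in total. Freeze all strings of index less than $m$.

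Among the legal oracles that agree with the frozen strings, choose $B_1$ to maximize lexicographically the machine's sequence of answers on $1^m$. Fix an accepting path for each positive answer. Let $Z$ be the set of oracle strings read on these paths, so $|Z|<2^{m-1}$. We obtain $B_2$ from $B_1$ as follows, changing neither $Z$ nor the frozen strings.
\begin{enumerate}
\item Flip the membership of $1^m$ in $H^{B_1}$. To make it true, add all strings $\langle m,i,j\rangle$ for some $i$ for which none of them is in $Z$. To make it false, exclude for each $i$ one such string outside $Z$.
\item Call a batch of index at least $m$ \emph{touched} if one of its code strings is in $Z$. Remove all code strings of the untouched batches of index at least $m$. This only deletes edges from the matchings.
\item Extend the matchings to all touched batches by Lemma~\ref{lem:match}. A newly matched batch had pointer zero, so we can write its pointer by adding code strings outside $Z$.
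\item Set the answer bits of the untouched batches of index at least $m$ by induction.
\end{enumerate}
The oracle $B_2$ is legal. Suppose that the machine receives different answers under $B_1$ and $B_2$. By maximality, the first differing answer is positive under $B_1$. But its accepting path reads only strings of $Z$, and so also accepts under $B_2$, a contradiction. Hence the machine has the same output under both oracles, and it decides $1^m\in H^B$ incorrectly for one of them. Keep that oracle, and freeze all strings on which this computation or this membership can depend.

Each legality condition involves finitely many strings, so the limit oracle $B$ is legal. Relative to it, $H^B\notin\PNP$.
\end{proof}

\section{Application to Satisfiability and Clique-Free Vertex Deletion}\label{sec:apps}

In $\exists\forall$-\textsc{Satisfiability}, we are given a DNF formula $\phi(X,Y)$ and ask whether $\exists X\,\forall Y\,\phi$ holds. In \textsc{Clique-Free Vertex Deletion}, we are given a graph $G$ and integers $h,k$, and ask whether deleting at most $h$ vertices can destroy all cliques of size $k$. Both problems are $\Stwo$-complete~\cite{Sto,Rut}. Molter and Zehavi~\cite{MZ} proved lower bounds for the first problem and for a weighted version of the second.

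\begin{theorem}
Theorem~\ref{thm:main} and Corollary~\ref{cor:iff} apply to $\exists\forall$-\textsc{Satisfiability} parameterized by the number of variables, and to \textsc{Clique-Free Vertex Deletion} parameterized by $h+k$. In particular, neither has a polynomial $\PNP$-kernel unless $\Stwo=\Ptwo$.
\end{theorem}
\begin{proof}
The OR-cross-composition for the first problem in~\cite[Section~5]{MZ} uses no oracle. For the second problem we modify their composition for the weighted version, replacing the weighted vertices by gadgets.

Malformed instances, and instances on $n$ vertices that violate $0\le h<n$ or $1\le k\le n$, can be solved directly and form one class. The other instances are equivalent if they agree on $n$, $h$ and $k$. By repeating instances, we may assume that the input graphs are $G_i$ for $i\in\{0,1\}^\tau$, where $\tau\ge1$. Put $h^\star=h+\tau n^2$ and $k^\star=k+\tau n$.

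Start with the disjoint union of the graphs $G_i$. For each $j\in[\tau]$ and $b\in\{0,1\}$, add a \emph{block} $V_{j,b}$ that induces a complete $n$-partite graph with parts of size $n$. Join any two vertices in different blocks. Join each $G_i$ completely to the blocks $V_{j,i_j}$ for $j\in[\tau]$. Finally, for each $j$ and each pair $(u,u')\in V_{j,0}\times V_{j,1}$, add $h^\star+1$ disjoint cliques of $k^\star-2$ \emph{guard} vertices, and join them to $u$ and $u'$. The construction takes polynomial time, and $h^\star+k^\star$ is polynomial in $n+\tau$.

$(\Rightarrow)$: Let $X$ be a solution of the composed instance. Because of the guards, $X$ contains $u$ or $u'$ for each of the above pairs. So for each $j$ it contains one of the two blocks entirely. Choose $i$ with $V_{j,1-i_j}\subseteq X$ for all $j$. Then $X$ has at most $h<n$ further vertices, so every part of every block $V_{j,i_j}$ keeps a vertex. This gives a clique of size $\tau n$ that is completely joined to $G_i$. Hence $G_i-X$ has no clique of size $k$, and $(G_i,h,k)$ is a yes-instance.

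$(\Leftarrow)$: Let $X$ be a solution for $G_i$. Delete $X$ and all blocks $V_{j,1-i_j}$, at most $h^\star$ vertices in total. A remaining clique that contains a guard has at most $k^\star-1$ vertices. Any other clique meets at most one input graph and has at most $n$ vertices in each of the $\tau$ remaining blocks. If it meets $G_{i'}$ with $i'\ne i$, it avoids one of these blocks, so its size is at most $n+(\tau-1)n<k^\star$. Otherwise its size is at most $(k-1)+\tau n<k^\star$.
\end{proof}

\section{Conclusion and Future Work}

Consider a problem in $\PH$ with an oracle-free cross-composition from a $\Stwo$-hard problem. We showed that it has a polynomial kernel with $O(1)$ or $o(\log N)$ queries, or a zero-error one with $O(\log N)$ queries, only if it can be solved with the same kind of oracle access.

Several questions remain. For unrestricted $\PNP$-kernels our conclusion is only $\Stwo=\Ptwo$. Theorem~\ref{thm:barrier} rules out a relativizing proof of $\PH=\PNP$ in that case, but leaves $\PH=\mathsf{ZPP}^{\NP}$ open. We also do not know whether one additional query suffices in Theorem~\ref{thm:main}(c), or whether part~(b)(ii) extends to randomized kernels.

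\end{document}
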